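# A Space-Optimal Synopsis for Frequent Itemset Mining over Multi-Transaction Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-transaction stream, the items of one key are spread over transactions that arrive at different times. Wang, Cong, Zhang, Hai and Ye solve ε-close frequent itemset mining (FIM) on such streams with a k-Minimum Value (KMV) synopsis, which records the identifier of every item of every sampled key. In this article, we construct a smaller synopsis and prove it optimal up to a constant factor. Suppose that there are $n$ possible items, $U$ possible keys, and at most $\Delta\ge2$ items per key. For support threshold $\theta\le1/4$, closeness $\epsilon\le1/10$ and failure probability $\delta\le1/10$, and with ideal hash functions, the synopsis occupies
$$O\!\left(\frac{\Delta\left(\Delta+\log\frac1{\theta\delta}\right)\log\frac1\theta}{\epsilon^2\theta}+\frac{\Delta}{\theta}\log n+\log\log U\right)$$
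bits. The leading term does not depend on $n$, and the estimator is downward-closed. We prove a matching lower bound for all one-pass algorithms when $n\ge\Delta\lceil1/\theta\rceil$ and $U$ exceeds a constant multiple of the KMV sample size. Under stated conditions, the tight bounds extend to smaller $n$, to itemsets of bounded length, and to non-uniform algorithms that store their random bits. The results concern space only.

**Additional Key Words and Phrases:** Data stream mining, multi-transaction stream, ε-close frequent itemset mining, multilevel estimator, space lower bound

## 1 INTRODUCTION

Finding the itemsets shared by many users is a basic task in market-basket analysis, recommendation and log analysis. The data of one user seldom arrive together. A customer places several orders in a year, and a visitor checks in at one place after another. The result is a *multi-transaction stream* [25], in which a key supports an itemset if the union of its transactions contains that itemset.

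Wang et al. [25] mine such streams by keeping the $K$ keys with the smallest hash values, together with their items. Their main theorem (Corollary 4, with the size given by its supporting lemmas) says that
$$K=O\!\left(\frac{\Delta+\log(1/(\theta\delta))}{\epsilon^2\theta}\right)\tag{1}$$
keys suffice for ε-close FIM. Even when each item list is encoded optimally, this synopsis takes on the order of $K\Delta\log(en/\Delta)$ bits, in addition to the hash values.

Two issues remain. (i) The length of an item identifier multiplies the whole bound, although at most $\Delta/\theta$ items are frequent. Short fingerprints are cheaper, but their collisions bias the estimates. (ii) The theorem does not say how much memory the problem requires. The known lower bounds for itemset sketches concern static databases with rows of unrestricted length.

We settle both issues. We also allow a limit $\ell$ on the length of the itemsets to be mined, so that the problem of [25] is the case $\ell=\Delta$. Throughout the article,
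$$2\le\ell\le\Delta\le n,\qquad 0<\theta\le\tfrac14,\qquad 0<\epsilon,\delta\le\tfrac1{10}.$$
Define
$$\Lambda=\ell\ln\frac{e\Delta}{\ell}+\ln\frac1{\theta\delta},\qquad Q=\min\Big\{\frac1\theta,\frac n\Delta\Big\},\qquad S^*=\frac{\Delta\Lambda\log Q}{\epsilon^2\theta}+\frac\Delta\theta\log n.\tag{2}$$
The tight bounds require enough items and enough keys:
$$\text{(A1)}\quad \lfloor n/\Delta\rfloor^{1+\lfloor\ell/3\rfloor}\ge1/\theta,\qquad\qquad\text{(A2)}\quad U\ge C_0\Lambda/(\epsilon^2\theta),$$
where $C_0$ is an absolute constant. Condition (A1) holds if $n\ge\Delta\lceil1/\theta\rceil$. It also holds if $n\ge2\Delta$ and $\ell\ge3\log_2(1/\theta)$. We make three contributions.

1. We give a multilevel synopsis with a downward-closed estimator. With ideal hashing and under (A1), it solves ε-close FIM in $O(S^*+\log\log U)$ bits (Theorem 1). For example, for fixed $\theta,\delta$ and $\ell=\Delta$, the cost apart from the term in $U$ falls from $\epsilon^{-2}\Delta^2\log(en/\Delta)$ to $\epsilon^{-2}\Delta^2+\Delta\log n$.
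2. Under (A1) and (A2), every one-pass algorithm needs $\Omega(\Delta\Lambda\log Q/(\epsilon^2\theta))$ bits, even if no key has more than two transactions (Theorem 2).
3. Under (A1) and (A2), the optimal space is $\Theta(S^*+\log\log U)$ with ideal hashing. It is $\Theta(S^*+\log U)$ for non-uniform algorithms that store their random bits (Theorem 3). All hidden constants are absolute.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 develops the synopsis and applies it to FIM. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 RELATED WORK

**Frequent itemset mining by sampling.** The sample size (1) is due to Chakaravarthy et al. [8], and Wang et al. [25] carried it over to multi-transaction streams. Riondato and Upfal [23] give data-dependent sample sizes through the VC-dimension. All these methods store the sampled rows. To our knowledge, [25] gives the best previous worst-case guarantee for multi-transaction streams. Our union bound combines the counting argument of [8] with Toivonen's negative border [24].

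**Space bounds for itemset sketches.** The closest lower bounds are those of Liberty et al. [17] and Price [22]; see also Chierichetti et al. [9]. They show that, in many parameter ranges, row sampling is an essentially optimal sketch of a static database with rows of unrestricted length. The guarantees they study are additive error and distinguishing support $\theta$ from $\theta/2$. These bounds do not give the joint dependence on $\Delta,\epsilon,\theta$ in (2). Section 5.3 shows that no static bound could give it throughout our range. We borrow from [17] the use of extra items to select rows. Pagh et al. [21] study the related problem of summarizing sets separately in order to estimate their intersection.

**Compact stream synopses.** For single items in ordinary streams, Bhattacharyya et al. [4] separate the cost of identifiers from the cost of accuracy, and our bound has the same form. The basic unit of our synopsis combines min-wise sampling [6], rounded hash values as in HyperMinHash [26] and SetSketch [11], and fingerprint sets [7]. Storing registers as offsets from a common base follows Kane et al. [15]. We reduce the collision bias with the multilevel Monte Carlo method of Heinrich [14] and Giles [12].

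**Testing under communication constraints.** Our lower bound uses testing against independence [2] and a strong data processing inequality, as in [5, 10, 13]. In particular, Dagan and Shamir [10] consider identifying one correlated pair among many, and Hadar et al. [13] bound the communication needed to estimate a correlation. What we add is a family of streams on which the factors $\Delta/\theta$, $\epsilon^{-2}$, $\Lambda$ and $\log Q$ all multiply.

## 3 PROBLEM DEFINITION AND PRELIMINARIES

Table 1 lists the main symbols. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and we assume $U\ge4$.

**Table 1. Summary of Notations**

| Notation | Meaning |
|---|---|
| $[n]$, $[U]$ | the universes of items and keys |
| $T_k$ | the union of the transactions with key $k$ |
| $M$ | the number of distinct keys in the stream |
| $\Delta$ | a known upper bound on the size of every $T_k$ |
| $\ell$ | the maximum length of a mined itemset |
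| $freq(X)$, $f(X)$ | the number and the fraction of keys with $X\subseteq T_k$ |
| $\theta,\epsilon,\delta$ | support threshold, closeness, failure probability |

### 3.1 Problem Definition

A stream is a nonempty sequence of transactions $\langle k,Y\rangle$ with $k\in[U]$ and $Y\subseteq[n]$, such that $|T_k|\le\Delta$ for every key $k$. An itemset is a nonempty subset of $[n]$.

**Definition 1 (ε-close FIM).** Report a collection of itemsets of length at most $\ell$ that contains every such itemset with $f(X)\ge\theta$ and none with $f(X)<(1-\epsilon)\theta$. On each fixed stream, the report must be correct with probability at least $1-\delta$.

A one-pass algorithm updates a state after each transaction and computes its report from the final state. Its *space* is the worst-case number of bits in this state. Scratch space used during an update or during reporting is not counted.

We consider two models. With *ideal hashing*, the algorithm has free access to a random string that is independent of the stream. This matches the analysis in [25], which treats hash values as independent and uniform. With *stored randomness*, the algorithm may toss fresh coins, but it must keep in its state any coins that it reuses. In this second model we allow non-uniform algorithms, whose update rules may contain fixed tables that depend on the parameters.

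### 3.2 Preliminaries

A set of at most $\Delta$ items has at most $(e\Delta/\ell)^\ell$ subsets of size at most $\ell$. Averaging over the keys gives
$$\sum_{x\in[n]}f(\{x\})\le\Delta,\qquad\sum_{0\le|X|\le\ell}f(X)\le(e\Delta/\ell)^\ell.\tag{3}$$
The function $z\mapsto(e\Delta/z)^z$ increases on $[1,\Delta]$. Hence $\Delta\le(e\Delta/\ell)^\ell$ and $\Lambda\ge\ln(\Delta/(\theta\delta))$.

Besides the usual Chernoff bounds, we use Bernstein's inequality. If $\xi_i$ are independent and centered, with $|\xi_i|\le\beta$ and total variance at most $\sigma^2$, then
$$\Pr\Big[\Big|\sum_i\xi_i\Big|>z\Big]\le2\exp\Big(-\frac{z^2}{2\sigma^2+2\beta z/3}\Big).\tag{4}$$

Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. We use the chain rule, data processing, and the inequality $\mathrm{KL}\le\chi^2$. The terms in $U$ rely on two published facts about protocols with error at most $1/3$.

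- **(F1)** Deciding whether $i>j$, for $i,j\in[L]$, takes $\Omega(\log L)$ bits of one-way communication, even with public coins [18].
- **(F2)** Deciding whether two $L$-bit strings are equal takes $\Omega(\log L)$ bits with private coins [16].

## 4 MULTILEVEL SYNOPSIS BASED ITEMSET FREQUENCY ESTIMATOR

We first examine the cost of the KMV synopsis (Section 4.1). We then construct the new synopsis and its estimator (Section 4.2) and use them for FIM (Section 4.3). This section assumes ideal hashing.

### 4.1 Drawbacks of the Existing Synopsis

Equation (9) of [25], as printed, omits a factor $1/((1-\epsilon)\theta)$ that appears in Lemma 5 of that article. The printed size cannot be correct. If $\lfloor1/\theta\rfloor$ keys hold one different item each, then all these items are frequent and KMV must keep every key. The printed size grows only logarithmically in $1/\theta$. We therefore compare with (1).

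The natural way to shrink the synopsis is to replace identifiers and hash values by fingerprints. With about $b$ bits per item, a sampled key wrongly appears to contain an itemset with probability up to about $2^{-b}$. Keeping this bias below $\epsilon\theta$ takes $b\approx\log(1/(\epsilon\theta))$, which is too much for (2) when $\epsilon$ is small. Fingerprints also discard the names of the items that must be reported.

We solve the first difficulty by using long fingerprints on only a small part of the sample. We solve the second with a separate filter whose size does not depend on $\epsilon$.

### 4.2 New Itemset Frequency Estimator

#### 4.2.1 New Synopsis

A *seed* consists of independent random variables $h(k)$, exponential with mean 1, for $k\in[U]$, and $g(x)$, uniform on $[0,1)$, for $x\in[n]$. At an integer *precision* $b\ge1$, the *rank* of key $k$ is $\lfloor2^bh(k)\rfloor$. The *fingerprint* of item $x$ is
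$$g_b(x)=\begin{cases}\lfloor\Delta2^bg(x)\rfloor&\text{if }\Delta2^b<n,\\ x&\text{otherwise.}\end{cases}$$

**Definition 2 (Cell).** The cell of a seed at precision $b$ is a pair $(r,F)$. Here $r$ is the largest rank of a key in the stream. The set $F$ is the union of $g_b(T_k)$ over the keys of rank $r$, replaced by the symbol $\top$ if it has more than $\Delta$ elements. The cell *accepts* $X$ if $F=\top$ or $g_b(X)\subseteq F$.

```
ALGORITHM 1: Cell_Update(<k, Y>)        (initially r = -1, F = ∅)
1  if rank(k) > r then r ← rank(k); F ← ∅
2  if rank(k) = r and F ≠ ⊤ then
3      F ← F ∪ g_b(Y)
4      if |F| > Δ then F ← ⊤
```

Algorithm 1 maintains the cell. The last reset occurs when a key of the final maximum rank first appears, so no transaction of such a key is lost.

Let $Z_b(X)$ be the indicator that the cell accepts $X$. Let $k^*$ be the key in the stream that maximizes $h$, and put $Z_\infty(X)=\mathbf 1[X\subseteq T_{k^*}]$. Since $k^*$ is uniform among the $M$ keys, $\mathbb EZ_\infty(X)=f(X)$.

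**Lemma 1.** *For every itemset $X$, we have $Z_b(X)\ge Z_\infty(X)$ and $\Pr[Z_b(X)\ne Z_\infty(X)]\le2^{1-b}$.*

*Proof.* The key $k^*$ has rank $r$, which gives the first claim.

If $M\ge2$, the gap between the two largest values of $h$ is exponential with mean 1, by memorylessness. A second key can have rank $r$ only if this gap is below $2^{-b}$, which has probability at most $2^{-b}$. If no second key has rank $r$, then $F=g_b(T_{k^*})$.

Now condition on $h$, and suppose that some $x\in X$ lies outside $T_{k^*}$. The probability that $g_b(x)\in g_b(T_{k^*})$ is at most $\Delta/(\Delta2^b)=2^{-b}$. Adding the two probabilities proves the lemma. □

Set
$$J=\lceil\log_4(8/\epsilon)\rceil,\qquad b_j=\lceil\log(1/\theta)\rceil+1+2j\quad(0\le j\le J).$$
From now on, $K$ is the smallest multiple of $2^J$ with $K\ge2880\Lambda/(\epsilon^2\theta)$. Since $2^J\le6/\sqrt\epsilon$, we have $K=O(\Lambda/(\epsilon^2\theta))$. Also set
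$$t=\Big\lceil4\ln\frac{4\Delta}{\theta\delta}\Big\rceil,\qquad K'=\Big\lceil\frac{2t}\theta\Big\rceil,\qquad b'=\Big\lceil\log\frac1\theta+\frac{\log n}t\Big\rceil+6.$$

**Definition 3 (Multilevel Synopsis).** The synopsis has the following parts, and all their seeds are independent.

- *Level 0* has $K$ seeds, each with one cell of precision $b_0$.
- *Level $j$*, for $1\le j\le J$, has $K/2^j$ seeds. Each seed has two cells, of precisions $b_{j-1}$ and $b_j$.
- The *item filter* has $K'$ seeds, each with one cell of precision $b'$.

#### 4.2.2 New Estimator

Let $Z^{j,i}_b$ be the indicator $Z_b$ for the $i$th seed of level $j$. Define
$$\tilde f(X)=\frac1K\sum_{i=1}^KZ^{0,i}_{b_0}(X)+\sum_{j=1}^J\frac{2^j}K\sum_{i=1}^{K/2^j}\Big(Z^{j,i}_{b_j}(X)-Z^{j,i}_{b_{j-1}}(X)\Big).\tag{5}$$
Level 0 gives a biased estimate, and each later level estimates a correction to it. Two cells with the same seed rarely disagree, so the corrections need few seeds. The final estimator is
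$$\hat f(X)=\min_{\emptyset\ne X'\subseteq X}\tilde f(X').\tag{6}$$

#### 4.2.3 Downward-Closure Property Analysis

**Corollary 1.** *If $\emptyset\ne X'\subseteq X$, then $\hat f(X')\ge\hat f(X)$.*

*Proof.* The minimum in (6) for $X$ ranges over all the sets that occur in the minimum for $X'$. □

For $|X|\ge2$, the value $\hat f(X)$ is the minimum of $\tilde f(X)$ and the values $\hat f(X\setminus\{x\})$ for $x\in X$. Apriori [1] therefore needs one evaluation of (5) per candidate.

#### 4.2.4 Error Bound Analysis

**Lemma 2.** *For every itemset $X$,*
$$\Pr\Big[|\tilde f(X)-f(X)|>\tfrac\epsilon4\max\{f(X),\theta\}\Big]\le2e^{-3\Lambda}.$$

*Proof.* We omit $X$ from the notation and put $\phi=\max\{f,\theta\}$. By Lemma 1, $\Pr[Z_{b_j}\ne Z_\infty]\le\theta4^{-j}$.

(i) *Bias.* The expectations in (5) telescope to $\mathbb EZ_{b_J}$. Thus $|\mathbb E\tilde f-f|\le\theta4^{-J}\le\epsilon\phi/8$.

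(ii) *Variance.* We have $\mathbb EZ_{b_0}^2\le f+\theta$ and $\mathbb E(Z_{b_j}-Z_{b_{j-1}})^2\le\theta4^{-j}+\theta4^{1-j}=5\theta4^{-j}$. The seeds are independent, so
$$\operatorname{Var}\tilde f\le\frac{f+\theta}K+\sum_{j\ge1}\frac{2^j}K\cdot5\theta4^{-j}\le\frac{7\phi}K.$$

(iii) *Concentration.* After centering, each seed contributes at most $\beta=2^{J+1}/K\le12/(K\sqrt\epsilon)$ in absolute value. Apply (4) with $z=\epsilon\phi/8$. Its denominator is at most $(14+\sqrt\epsilon)\phi/K\le15\phi/K$. Hence
$$\Pr\big[|\tilde f-\mathbb E\tilde f|>\epsilon\phi/8\big]\le2\exp(-\epsilon^2\phi K/960)\le2e^{-3\Lambda}.$$
Together with (i), this proves the lemma. □

### 4.3 Application to ε-Close Frequent Itemset Mining

#### 4.3.1 Multilevel Synopsis Based Apriori

```
ALGORITHM 2: Multilevel Synopsis Based FIM
   // Part 1: synopsis extraction
1  apply Algorithm 1 to every cell for every transaction
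   // Part 2: recovery of the item names
2  C ← { x ∈ [n] : at least t cells of the item filter accept {x} }
   // Part 3: mining
3  by Apriori, report every itemset X ⊆ C with |X| ≤ ℓ whose
   estimate (6) is at least (1 − ε/2)θ
```

**Time complexity.** Each transaction visits $O(K)$ cells. Line 2 makes $nK'$ cell tests, and line 3 makes $O(K)$ cell tests per candidate. Updates in this direct implementation are slower than KMV updates.

#### 4.3.2 Accuracy and Space Analysis

**Theorem 1.** *Assume ideal hashing and (A1). Algorithm 2 can be implemented in $O(S^*+\log\log U)$ bits so that, with probability at least $1-\delta$, it solves ε-close FIM and every reported itemset satisfies $|\hat f(X)-f(X)|\le\frac\epsilon2f(X)$. Without (A1), the same holds with $Q$ replaced by $1/\theta$.*

*Proof.* We use two lemmas, proved in Appendices A and B. The *exponent* of a seed is $\lfloor\max_kh(k)\rfloor$, where $k$ ranges over the keys seen so far. It equals $\lfloor r/2^b\rfloor$ in every cell of that seed.

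**Lemma 3.** *With probability at least $1-\delta/4$, the set $C$ contains every item $x$ with $f(\{x\})\ge\theta$. Moreover, $\mathbb E|C|\le7\Delta/\theta$.*

**Lemma 4.** *There is an encoding of the exponents of $R$ independent seeds that, with probability at least $1-\delta/4$, uses $O(R+\log(1/\delta)+\log\log U)$ bits at all times.*

The algorithm gives up if the budget of Lemma 4 is exceeded. Its space bound therefore holds in the worst case.

**(1) Size of the synopsis.** Apart from the exponent, a cell consists of the $b$ low bits of $r$ and the value $F$. The latter is $\top$ or a set of at most $\Delta$ out of $N_b=\min\{n,\Delta2^b\}$ fingerprints. It has at most $1+(eN_b/\Delta)^\Delta$ possible values. A cell thus takes
$$O\big(b+\Delta+\Delta\min\{b,\log(n/\Delta)\}\big)$$
bits. Condition (A1) implies $Q\ge2$ and $\log(1/\theta)\le\Delta\log Q$. So, for $z\ge1$, a cell of precision $b\le\log(1/\theta)+z$ takes $O(\Delta(\log Q+z))$ bits. Without (A1), this holds with $1/\theta$ in place of $Q$.

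The levels take
$$O\Big(\sum_{j\ge0}K2^{-j}\Delta(\log Q+j+1)\Big)=O(K\Delta\log Q)$$
bits. The item filter takes
$$O\Big(\frac t\theta\,\Delta\Big(\log Q+\frac{\log n}t\Big)\Big)=O\Big(\frac{\Delta\Lambda\log Q}\theta+\frac\Delta\theta\log n\Big)$$
bits, because $t=O(\Lambda)$. There are at most $2K+K'=O(K)$ seeds, so the exponents take $O(K+\log\log U)$ bits. The total is $O(S^*+\log\log U)$.

**(2) Itemsets that need accurate estimates.** Let $\mathcal F$ be the family of sets $X$, including $\emptyset$, with $|X|\le\ell$ and $f(X)\ge(1-\epsilon)\theta$. By (3), $|\mathcal F|\le2(e\Delta/\ell)^\ell/\theta$. Put
$$\mathcal G=\{X\cup\{x\}:X\in\mathcal F,\ x\in C\}.$$
By Lemma 3, $\mathbb E|\mathcal G|\le14\Delta(e\Delta/\ell)^\ell/\theta^2\le14\delta^2e^{2\Lambda}$.

The family $\mathcal G$ is independent of the levels. We condition on it, apply Lemma 2 to each member, and take expectations. This shows that
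$$|\tilde f(X)-f(X)|\le\tfrac\epsilon4\max\{f(X),\theta\}\quad\text{for all }X\in\mathcal G,\tag{7}$$
except with probability $28\delta^2e^{-\Lambda}\le28\delta^3\theta\le\delta/4$. With probability at least $1-\delta$, both (7) and the events of Lemmas 3 and 4 hold. Assume that they do.

**(3) Reporting all frequent itemsets.** Let $|X|\le\ell$ and $f(X)\ge\theta$. Then $X\subseteq C$, and every nonempty subset of $X$ belongs to $\mathcal G$ and has support at least $\theta$. By (7), $\hat f(X)\ge(1-\epsilon/4)\theta$, so $X$ is reported.

**(4) Rejecting infrequent itemsets.** Let $X\subseteq C$, $|X|\le\ell$ and $f(X)<(1-\epsilon)\theta$. Choose a minimal subset $X'\subseteq X$ outside $\mathcal F$. It is nonempty and belongs to $\mathcal G$. By (7), $\hat f(X)\le\tilde f(X')<(1-3\epsilon/4)\theta$, so $X$ is not reported.

**(5) Accuracy of the reported values.** If $X$ is reported, then $X\in\mathcal F$ by step (4). Every nonempty $X'\subseteq X$ then lies in $\mathcal G$ and has $f(X')\ge\theta/2$. Hence (7) gives $|\tilde f(X')-f(X')|\le\frac\epsilon2f(X')$. Since $f(X')\ge f(X)$, the minimum in (6) lies between $(1-\epsilon/2)f(X)$ and $(1+\epsilon/2)f(X)$. □

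## 5 SPACE LOWER BOUND ANALYSIS

We describe a family of hard streams in Section 5.1, derive the main lower bound in Section 5.2, and complete the characterization in Section 5.3. Conditions (A1) and (A2) are assumed throughout.

In the hard streams, the first transaction of each key is random. The second transactions are slightly correlated with the first ones, so that exactly one of many test itemsets becomes frequent. An algorithm must summarize the first transactions before it knows which correlation will appear.

### 5.1 Construction of the Streams

**Parameter Settings.** Put
$$q=\min\Big\{\Big\lfloor\frac n\Delta\Big\rfloor,\Big\lfloor\frac1{2\theta}\Big\rfloor\Big\},\qquad G=\Big\lfloor\frac1{2\theta q}\Big\rfloor,\qquad a=\Big\lfloor\frac\ell3\Big\rfloor,\qquad d=\Big\lceil\frac\Delta3\Big\rceil,$$
$$s=\max\Big\{1,\Big\lfloor\frac\ell8\Big\rfloor\Big\},\qquad w=\Big\lfloor\frac{\lfloor(\Delta+1)/3\rfloor}s\Big\rfloor.$$
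Let $\mathcal Y\subseteq[w]^s$ be a maximal set of words in which any two differ in more than $s/4$ positions. Let $\mathcal V=[G]\times[d]\times[q]\times\mathcal Y$ and $V=|\mathcal V|$. The following lemma is proved in Appendix C.

**Lemma 5.** *The parameters satisfy:*

1. *$q\ge2$, $q^3\ge Q$, $1/(4\theta)\le Gq\le1/(2\theta)$, and $G\le q^a$;*
2. *$w\ge1$, $a+1+s\le\ell$, $a+d+sw\le\Delta$, and $(a+d)q+sw\le n$;*
3. *$\ln(V/(8\delta))=\Omega(\Lambda)$ and $\ln(V/\delta)\le2\Lambda$.*

Set $\tau=\lceil500\epsilon^{-2}\ln(2V/\delta)\rceil$ and $M=\lceil(1+9.8\epsilon)\tau/\theta\rceil$. Then $M=O(\Lambda/(\epsilon^2\theta))$, so $M\le U$ when $C_0$ is large enough. Among $M$ keys, form $G$ groups of $2q\tau$ *active* keys each. This is possible because $2Gq\tau\le\tau/\theta\le M$. The remaining keys are *padding* keys.

**Items.** We use three disjoint kinds of items: *address items* $[a]\times[q]$, *data items* $[d]\times[q]$, and *probe items* $[s]\times[w]$. Give the groups distinct words in $[q]^a$. The *address* of a group with word $(c_1,\dots,c_a)$ is the set of address items $(i,c_i)$. If $a=0$, there is one group and its address is empty.

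**Transactions.** In the first half of the stream, each active key $k$ receives the address of its group and the data items $(i,A_{k,i})$ for $i\in[d]$. The variables $A_{k,i}$ are independent and uniform on $[q]$.

In the second half, each active key $k$ receives a transaction described by a pair $B_k=(j,W)$ with $j\in[s]$ and $W\subseteq[w]$. This transaction contains all probe items $(j',z)$ with $j'\ne j$, and the probe items $(j,z)$ with $z\in W$. It is omitted if it is empty. Finally, each padding key receives one fixed probe item. By Lemma 5, this is a valid stream.

Let $\mu$ be the uniform distribution on the pairs $(j,W)$. For $y\in\mathcal Y$, define $\sigma_y(j,W)=1$ if $y_j\in W$, and $\sigma_y(j,W)=-1$ otherwise. The second transaction of $k$ contains all the probe items $(1,y_1),\dots,(s,y_s)$ exactly when $\sigma_y(B_k)=1$. Moreover,
$$\mathbb E_\mu\sigma_y=0,\qquad\rho(y,y'):=\mathbb E_\mu[\sigma_y\sigma_{y'}]=\frac{|\{j:y_j=y'_j\}|}s.\tag{8}$$
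In particular, $0\le\rho(y,y')\le3/4$ for $y\ne y'$.

**Distributions.** Under $P_0$, the $B_k$ are independent with law $\mu$, and they are independent of $A$.

For $v=(u,i,x,y)\in\mathcal V$, define $P_v$ as follows. Given $A$, the $B_k$ are independent. Outside group $u$ they have law $\mu$. In group $u$, the density of $B_k$ with respect to $\mu$ is
$$1+\gamma\Big(\mathbf 1[A_{k,i}=x]-\frac1q\Big)\sigma_y,\qquad\text{where }\gamma=\frac{10\epsilon}{1-1/q}\le20\epsilon.\tag{9}$$
The coefficient of $\sigma_y$ is either $10\epsilon$ or $-10\epsilon/(q-1)$, so (9) is a probability density. This coefficient has mean zero, and different keys are independent. Hence $A$ and $B$ each have the same marginal law under $P_v$ as under $P_0$.

The *test itemset* $X_v$ consists of the address of group $u$, the data item $(i,x)$, and the probe items $(1,y_1),\dots,(s,y_s)$. The test itemsets are distinct and have length at most $\ell$.

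**Lemma 6.** *Under $P_v$, with probability at least $1-\delta$, we have $f(X_v)\ge\theta$ and $f(X_{v'})<(1-\epsilon)\theta$ for all $v'\ne v$. Under $P_0$, with probability at least $1-\delta$, all test itemsets have support below $(1-\epsilon)\theta$.*

*Proof.* Let $v'=(u',i',x',y')$. Only the keys of group $u'$ can contain $X_{v'}$, and they do so independently. Under $P_0$, and under $P_v$ with $u\ne u'$, each of them does so with probability $1/(2q)$. If $u=u'$, then (8) and (9) give the probability
$$\frac1{2q}+\frac\gamma2\,\rho(y,y')\operatorname{Cov}\big(\mathbf 1[A_{k,i}=x],\mathbf 1[A_{k,i'}=x']\big).$$
The covariance is $(1-1/q)/q$ if $(i',x')=(i,x)$, and it is at most zero otherwise. So under $P_v$ the mean of $freq(X_v)$ is $(1+10\epsilon)\tau$. In every other case the mean is at most $(1+7.5\epsilon)\tau$.

Each frequency is binomial with mean at most $2\tau$. By (4), it deviates from its mean by more than $\epsilon\tau/10$ with probability at most $2e^{-\epsilon^2\tau/500}\le\delta/V$. Suppose that none of the $V$ frequencies deviates this much. Then under $P_v$,
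$$freq(X_v)\ge(1+9.9\epsilon)\tau\ge\theta M.$$
In every other case, since $\epsilon\le1/10$, the frequency is at most
$$(1+7.6\epsilon)\tau<(1-\epsilon)(1+9.8\epsilon)\tau\le(1-\epsilon)\theta M.\qquad\square$$

### 5.2 Information Analysis

The factor $\log Q$ comes from the following inequality, proved in Appendix D.

**Lemma 7.** *For $q\ge2$ and every distribution $\nu$ on $[q]$,*
$$\sum_{x\in[q]}\Big(\nu(x)-\frac1q\Big)^2\le\frac2{\ln q}\,\mathrm{KL}(\nu\,\|\,\mathrm{Unif}[q]).$$

**Theorem 2.** *Assume (A1) and (A2). Every one-pass algorithm for ε-close FIM uses $\Omega(\Delta\Lambda\log Q/(\epsilon^2\theta))$ bits. This holds even with ideal hashing and at most two transactions per key.*

*Proof.* Consider an algorithm with space $S$. Let $\Pi$ consist of its entire random string and its state after the first half of the stream. The random string is independent of $A$, so
$$I(\Pi;A)\le S\ln2.\tag{10}$$
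The law of $(\Pi,A)$ is the same under all our distributions, and the report is a function of $(\Pi,B)$. Write $I_v$ for mutual information under $P_v$. The law of $(\Pi,B)$ under $P_0$ is the product of its two marginals under $P_v$. Therefore
$$I_v(\Pi;B)=\mathrm{KL}\big(P_v^{\Pi,B}\,\|\,P_0^{\Pi,B}\big).\tag{11}$$

**(1) Information needed for a correct report.** Let $E_v$ be the event that $X_v$ is reported and no other test itemset is. These events are disjoint. By Lemma 6 and the correctness of the algorithm,
$$P_v(E_v)\ge1-2\delta\ge\tfrac12,\qquad\sum_vP_0(E_v)\le2\delta.$$
The relative entropy between Bernoulli laws with parameters $p$ and $p_0$ is at least $p\ln(1/p_0)-\ln2$. By (11) and data processing, $I_v(\Pi;B)\ge\frac12\ln(1/P_0(E_v))-\ln2$. Jensen's inequality then gives
$$\frac1V\sum_vI_v(\Pi;B)\ge\frac12\ln\frac V{8\delta}.\tag{12}$$

**(2) Information available in the state.** Order the active keys, and let $\nu_{k,i}$ be the conditional law of $A_{k,i}$ given $(\Pi,A_{<k})$. This random distribution does not depend on $v$.

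Fix $v=(u,i,x,y)$. The $B_k$ are independent under $P_v$, so
$$I_v(\Pi;B)=\sum_kI_v(\Pi,B_{<k};B_k)\le\sum_kI_v(\Pi,A_{<k};B_k).$$
The inequality is data processing, because $B_{<k}$ is generated from $A_{<k}$ with randomness independent of $(\Pi,A,B_k)$.

The terms with $k$ outside group $u$ vanish. For $k$ in group $u$, the conditional density of $B_k$ given $(\Pi,A_{<k})$ is $1+\gamma(\nu_{k,i}(x)-1/q)\sigma_y$, by (9). Using $\mathrm{KL}\le\chi^2$ and $\sigma_y^2=1$, we obtain
$$I_v(\Pi;B)\le\gamma^2\sum_{k\text{ in group }u}\mathbb E\Big(\nu_{k,i}(x)-\frac1q\Big)^2.$$
Now sum over $v$. Each active key lies in exactly one group, so Lemma 7 gives
$$\sum_vI_v(\Pi;B)\le\frac{2\gamma^2|\mathcal Y|}{\ln q}\sum_{k,i}I(\Pi,A_{<k};A_{k,i}).$$
Since the $A_{k,i}$ are independent,
$$\sum_{k,i}I(\Pi,A_{<k};A_{k,i})\le\sum_{k,i}I(\Pi;A_{k,i}\mid A_{<k},A_{k,<i})=I(\Pi;A).$$
With (10), $\gamma\le20\epsilon$ and $V=Gdq|\mathcal Y|$, this yields
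$$\frac1V\sum_vI_v(\Pi;B)\le\frac{800\epsilon^2S}{Gdq\log q}.\tag{13}$$

**(3) Comparison.** By (12) and (13),
$$S\ge\frac{Gdq\log q}{1600\epsilon^2}\ln\frac V{8\delta}.$$
Lemma 5 gives $Gdq\ge\Delta/(12\theta)$, $\log q\ge\frac13\log Q$ and $\ln(V/(8\delta))=\Omega(\Lambda)$. The theorem follows. □

### 5.3 The Optimal Size of a Synopsis

The remaining terms come from standard reductions, given in Appendix E.

**Lemma 8.** *Assume (A1) and (A2). Every one-pass algorithm for ε-close FIM uses $\Omega(\frac\Delta\theta\log n+\log\log U)$ bits. With stored randomness, it also uses $\Omega(\log U)$ bits.*

**Theorem 3.** *Let $2\le\ell\le\Delta$, $\theta\le1/4$ and $\epsilon,\delta\le1/10$, and assume (A1) and (A2). The minimum space of a one-pass algorithm for ε-close FIM over multi-transaction streams is*
$$\Theta\!\left(\frac{\Delta\left(\ell\log\frac{e\Delta}\ell+\log\frac1{\theta\delta}\right)\log\min\{\frac1\theta,\frac n\Delta\}}{\epsilon^2\theta}+\frac\Delta\theta\log n+\log\log U\right)$$
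*bits with ideal hashing. For non-uniform algorithms with stored randomness, the same holds with $\log U$ in place of $\log\log U$.*

*Proof.* The lower bounds follow from Theorem 2 and Lemma 8. The upper bound with ideal hashing is Theorem 1.

For stored randomness we use Newman's argument [20]. Take the algorithm of Theorem 1 with failure probability $\delta/2$. Once its seeds are fixed, its success depends only on the list of distinct keys in order of first arrival, together with their sets $T_k$. There are at most $\mathcal N=(1+U(n+1)^\Delta)^U$ such lists.

Draw $p=\lceil6\delta^{-1}\ln(2\mathcal N)\rceil$ independent choices of all the seeds. For a fixed list, the Chernoff bound shows that more than $\delta p$ of these choices fail with probability at most $e^{-\delta p/6}\le1/(2\mathcal N)$. Hence there is a table of $p$ choices in which, for every list, at most a fraction $\delta$ fail.

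Fix such a table. The algorithm picks a random entry and stores its index. This costs $O(\log U+\log\Delta+\log\log n+\log(1/\delta))=O(S^*+\log U)$ bits. □

**Comparison with ordinary streams.** Theorem 2 depends on keys having more than one transaction. Let $\Delta=\ell=2$, and suppose that each key occurs only once. Feed the at most three itemsets of each transaction to the Misra–Gries algorithm [19] with $\lceil3/(\epsilon\theta)\rceil$ counters. Each frequency is then underestimated by less than $\epsilon\theta M$, which solves ε-close FIM in $O(\log(nU)/(\epsilon\theta))$ bits. Under (A1) and (A2), a second transaction per key thus raises the dependence on $1/\epsilon$ from linear to quadratic, up to logarithmic factors.

## 6 CONCLUSIONS

In this article, we determined the one-pass space complexity of ε-close FIM over multi-transaction streams up to a constant factor, in the stated parameter range and under (A1) and (A2). The upper bound replaces the item lists of the KMV synopsis by fingerprints of several precisions. It keeps downward closure and removes the cost of item identifiers from the leading term. The lower bound shows that every remaining factor is necessary for any algorithm.

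We have not optimized the constants or the running time, and we make no claim about practical performance. Attaining the same space with explicit hash functions and fast updates is left open.

## APPENDICES

## A PROOF OF LEMMA 3

*Proof.* Let $f(\{x\})\ge\theta$. By Lemma 1, the number of filter cells that accept $\{x\}$ is binomial with mean at least $\theta K'\ge2t$. By the Chernoff bound, it is below $t$ with probability at most $e^{-t/4}\le\theta\delta/(4\Delta)$. There are at most $\Delta/\theta$ such items by (3), which proves the first claim.

For the second claim, put $\alpha=2^{1-b'}\le\theta n^{-1/t}/32$ and note that $K'\le3t/\theta$. Each filter cell accepts $\{x\}$ with probability at most $f(\{x\})+\alpha$.

If $f(\{x\})\ge\alpha$, Markov's inequality gives $\Pr[x\in C]\le2f(\{x\})K'/t\le6f(\{x\})/\theta$. If $f(\{x\})<\alpha$, then
$$\Pr[x\in C]\le\binom{K'}t(2\alpha)^t\le\Big(\frac{6e\alpha}\theta\Big)^t\le\frac1n.$$
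Summing over $x$ and using (3), we get $\mathbb E|C|\le6\Delta/\theta+1\le7\Delta/\theta$. □

## B PROOF OF LEMMA 4

*Proof.* Let $H_1,\dots,H_R$ be the exponents. We store a base $c\in\{0,\dots,\lfloor\ln U\rfloor\}$ and the differences $H_i-c$ in signed unary. After each update, we choose the base that gives the shortest encoding. The length is $O(\log\log U+R+\min_c\sum_i|H_i-c|)$.

For the analysis, let *period $c$* be the part of the stream in which the number of distinct keys seen lies in $[e^c,e^{c+1})$. Fix a nonempty period, and let $D_i$ be the maximum of $|H_i-c|$ during it. Exponents never decrease, so it suffices to look at the end and the start of the period. For every integer $z\ge1$,
$$\Pr[D_i\ge z]\le e^{c+1}e^{-(c+z)}+\exp\big(-e^ce^{-(c-z+1)}\big)\le2e^{1-z}.$$
It follows that $\mathbb Ee^{D_i/2}\le1+2e\sum_{z\ge1}e^{-z/2}<e^{5/2}$. The $D_i$ are independent, so Markov's inequality gives
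$$\Pr\Big[\sum_iD_i>5R+2\lambda\Big]\le e^{-\lambda}.$$
Take $\lambda=\ln(4(1+\ln U)/\delta)$ and apply a union bound over the at most $1+\ln U$ periods. □

## C PROOF OF LEMMA 5

*Proof.* (1) Condition (A1) and $\theta\le1/4$ give $q\ge2$. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we have $q\ge Q/4$ and $1/(4\theta)\le Gq\le1/(2\theta)$. Thus $q^3\ge4q\ge Q$. If $q=\lfloor1/(2\theta)\rfloor$, then $G=1\le q^a$. Otherwise $q=\lfloor n/\Delta\rfloor$, and (A1) gives $G\le1/(\theta q)\le q^a$.

(2) Let $m=\lfloor(\Delta+1)/3\rfloor$. Then $m\ge\max\{1,\Delta/4\}$. If $\Delta<8$, then $s=1$ and $w=m\ge1$. If $\Delta\ge8$, then $s\le\Delta/8$ and $w\ge2$.

For $\ell=2$ we have $a+1+s=2$. For $\ell\ge3$ we have $a+1+s\le\ell/3+1+\max\{1,\ell/8\}\le\ell$. Finally, $a+d+sw\le\lfloor\Delta/3\rfloor+\lceil\Delta/3\rceil+m=\Delta$, and so $(a+d)q+sw\le\Delta q\le n$.

(3) For $w\ge2$, a Hamming ball of radius $s/4$ in $[w]^s$ contains at most
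$$(w-1)^{s/4}\sum_{j\le s/4}\binom sj\le(w-1)^{s/4}\,2^{0.82s}\le w^{0.82s}$$
words. The last step is an equality for $w=2$, and it follows from $2^{0.82}\le w^{0.52}$ for $w\ge3$. By maximality, these balls around the words of $\mathcal Y$ cover $[w]^s$. Hence $|\mathcal Y|\ge w^{s/6}$.

We have $\ell/16\le s\le\ell/2$. If $\Delta\ge8$, then $w\ge\max\{2,\Delta/(4\ell)\}$, so $w^5\ge e\Delta/\ell$. In this case $\ln|\mathcal Y|=\Omega(\ell\ln(e\Delta/\ell))$. If $\Delta<8$, then $\ell\ln(e\Delta/\ell)<8=O(\ln(1/\delta))$. Also $(Gq)^3\ge4Gq\ge1/\theta$. In both cases, therefore, $\ln(V/\delta)=\Omega(\Lambda)$. Since $V/\delta\ge20$, we have $\ln(V/(8\delta))\ge0.3\ln(V/\delta)$.

For the upper bound, $|\mathcal Y|\le w^s\le(e\Delta/s)^s\le(e\Delta/\ell)^\ell$ and $Gdq\le\Delta/\theta$. Hence $V/\delta\le e^{2\Lambda}$. □

## D PROOF OF LEMMA 7

*Proof.* Let $\psi(z)=z\ln z-z+1$, with $\psi(0)=1$. Taylor's formula gives
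$$\psi(z)=(z-1)^2\int_0^1\frac{1-\lambda}{1+\lambda(z-1)}\,d\lambda,$$
and the integral decreases in $z$. Thus $\psi(z)\ge(z-1)^2\psi(q)/(q-1)^2$ for $0\le z\le q$. The inequality $\ln q\ge2(q-1)/(q+1)$ gives $\psi(q)\ge\frac12(q-1)\ln q$. Therefore
$$\mathrm{KL}(\nu\,\|\,\mathrm{Unif}[q])=\frac1q\sum_x\psi(q\nu(x))\ge\frac{q\ln q}{2(q-1)}\sum_x\Big(\nu(x)-\frac1q\Big)^2.\qquad\square$$

## E PROOF OF LEMMA 8

*Proof.* (i) *The term in $n$.* If $n\le(\Delta/\theta)^2$, then $\log n=O(\Lambda)$ and Theorem 2 gives the bound. Otherwise, put $p=\lfloor1/\theta\rfloor$. Choose any $p\Delta$ items and divide them equally among $p$ keys. The singletons in a correct report are exactly the chosen items.

By averaging, some fixed random string is correct for a fraction $1-\delta$ of these choices, and different choices among them must lead to different final states. Hence
$$2^S\ge(1-\delta)\binom n{p\Delta}\ge\tfrac12n^{p\Delta/2},$$
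so $S=\Omega(\frac\Delta\theta\log n)$.

For the terms in $U$, we may assume $U\ge10^4/\theta^2$. Otherwise $\log U=O(\Lambda)$ and Theorem 2 applies again. Thus $\theta U\ge\sqrt U\ge100$. In both reductions below, Alice processes her part of the stream and sends the state to Bob.

(ii) *The term $\log\log U$.* Let $L=\lfloor\log_4(\theta U/3)\rfloor=\Omega(\log U)$. Alice holds $i\in[L]$ and gives item 1 to the keys $1,\dots,4^i$. Bob holds $j\in[L]$ and gives item 2 to $4^j\lceil2/\theta\rceil$ keys, numbered from $4^L+1$. All key numbers are at most $3\cdot4^L/\theta\le U$.

If $i\le j$, then $f(\{1\})\le\theta/2$. If $i>j$, then $f(\{1\})\ge4/(5+2/\theta)\ge\theta$. The report therefore decides whether $i>j$, and (F1) gives $S=\Omega(\log\log U)$.

(iii) *The term $\log U$.* We follow the equality reduction of Alon et al. [3]. Let $L=\lfloor\theta U\rfloor$ and $M=\lfloor L/\theta\rfloor$, so that $2L\le M\le U$. Label $2L$ of the $M$ keys by the pairs in $[L]\times\{0,1\}$. As in Appendix C, there is a binary code of length $L$ with $2^{\Omega(L)}$ words and distance greater than $L/4$.

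Alice and Bob hold codewords $\alpha$ and $\beta$. Alice gives item 1 to the keys $(j,\alpha_j)$. Bob gives item 2 to the keys $(j,\beta_j)$ and item 3 to the other $M-L$ keys. Each key has at most two items, and (A1) gives $n\ge4$, so the stream is valid.

If $\alpha=\beta$, then $freq(\{1,2\})=L\ge\theta M$. Otherwise,
$$freq(\{1,2\})\le3L/4<0.9(L-1)\le(1-\epsilon)\theta M.$$
With stored randomness, this is a private-coin protocol for equality. By (F2), $S=\Omega(\log L)=\Omega(\log U)$. □
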